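# Sharp Limits on Robust Loss Functions for Gaussian Mixtures, and an MMD Posterior Bootstrap that Avoids Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Bayesian inference commonly replaces the log-likelihood by another loss. We determine how much protection this can give for mixtures of $K\ge2$ univariate Gaussians whose standard deviations range over a factor $R\ge 2$. The bias of a loss is the largest total variation distance from the truth to a model that scores at least as well under $\epsilon$-contamination. Among all losses of at most exponential growth, the smallest bias is of order $\min\{1,\epsilon\sqrt{\log R}\}$, with constants depending only on $K$. A maximum mean discrepancy (MMD) with a sum of Gaussian kernels attains this order. If variances are unrestricted, every such loss breaks down under arbitrarily small contamination for some two-point prior. For kernel losses, breakdown also occurs at the global minimiser over the full two-component model. Finally, we let the kernel's length scales follow the parameter. The resulting objective is not an expected loss, but the posterior bootstrap can use it. It achieves the optimal total variation rate $\epsilon+n^{-1/2}$ for fixed $K$, with no restriction on the parameters.

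## 1 INTRODUCTION

A small fraction of corrupted observations can ruin a Bayesian posterior. Generalised Bayesian inference (GBI; Bissiri et al., 2016) and Bayesian nonparametric learning (NPL; Lyddon et al., 2018; Fong et al., 2019) both respond by scoring observations with a loss of the user's choice. Many losses have been proposed; see Jewson (2026) for a review.

For simulators, the kernel score is especially attractive, since it can be evaluated by sampling and its minimiser is the minimum MMD estimator (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022). Dellaporta et al. (2022) combined it with NPL to obtain the MMD posterior bootstrap. They proved that, in any model, contamination at level $\epsilon$ adds at most $4\epsilon$ to their error bound. That error is measured in the MMD itself, which can be small for almost mutually singular distributions. One would like the same guarantee in total variation, which controls the probability of every event. Can some kernel, or some other loss, provide it?

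Existing results leave room for hope. For any two given distributions, a clipped log-likelihood ratio gives a robust loss (Huber, 1965). For large models, robustness is achieved by minimum distance estimators (Yatracos, 1985; Devroye and Lugosi, 2001) and by $\rho$-posteriors (Baraud and Birgé, 2020; Khribch and Alquier, 2026), although these are not based on a loss.

The negative results we know of are of two kinds. Some concern classes of estimators in growing dimension (Maronna, 1976; He and Simpson, 1993). Others concern particular losses. Hennig (2004) established breakdown of maximum likelihood in normal and $t$ mixtures, and Aiyer et al. (2026) showed that perplexity cannot rank generative models in total variation.

This paper gives an obstruction for all losses of at most exponential growth, in a five-parameter model on the real line. For every such loss and every $\epsilon>0$, there are three mixtures of two Gaussians $P^*,P,P'$ with the following property. The model $P$ is within $\epsilon$ of the data distribution $P^*$, the model $P'$ is almost singular to $P$, and the loss rates $P'$ at least as highly as $P$.

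We also find the exact order of the obstruction when the range of scales is finite. It is attained by a sum of Gaussian kernels, the type of kernel that Dellaporta et al. (2022) chose for their toggle-switch experiment. In this sense the MMD is optimal among losses. We then show that a small change to the MMD posterior bootstrap removes the obstruction, by taking it outside the class of loss-based methods.

Section 2 recalls the two frameworks and defines the bias of a loss. Section 3 introduces two choices of kernel, and Section 4 states the results. All proofs are in Appendix B.

## 2 BACKGROUND

We write $Qf=\int f\,dQ$ and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$, and identify distributions with their densities when these exist. The data-generating distribution is $P^*$. It is an *$\epsilon$-contamination* of $P$ if $P^*=(1-\epsilon)P+\epsilon Q$ for some distribution $Q$, or equivalently if $P^*\ge(1-\epsilon)P$.

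### 2.1 Gaussian Mixtures

Let $P_\theta=\sum_{j=1}^K p_j\,\mathcal N(\mu_j,\sigma_j^2)$, where $p_j\ge0$, $\sum_jp_j=1$, $\mu_j\in\mathbb R$ and $\sigma_j>0$. Denote the set of all these distributions by $\mathcal M_{K,\infty}$. Denote by $\mathcal M_{K,R}$ the subset with every $\sigma_j\in[1/R,1]$. The upper limit $1$ only fixes the unit of measurement.

### 2.2 Loss-Based Posteriors

A *loss* assigns a real number $\ell(x,P)$ to an observation $x$ and a member $P$ of the model. We write $\ell_P=\ell(\cdot,P)$. A loss defined on parameters is covered by fixing one parameter for each mixture: list its distinct components in lexicographic order, and pad the list with zero-weight copies of the last one.

Given a prior $\pi$ and a learning rate $\beta>0$, the GBI posterior is proportional to
$$\exp\Big\{-\beta\sum_{i=1}^n\ell(x_i,P)\Big\}\,\pi(dP).$$
Additivity over observations is what makes sequential and batch updating agree (Bissiri et al., 2016).

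The posterior bootstrap instead draws a random measure
$$\mathbb P=\sum_{i=1}^nw_i\delta_{x_i}+\sum_{i=1}^{n'}\tilde w_i\delta_{\tilde x_i},\qquad (w,\tilde w)\sim\mathrm{Dir}\big(1,\dots,1,\tfrac{\alpha}{n'},\dots,\tfrac{\alpha}{n'}\big),\tag{1}$$
where the $\tilde x_i$ come from a prior centring measure. For $\alpha=0$ the second sum is absent. With a loss $\ell$, each draw is mapped to a minimiser of $\mathbb P\ell_P$.

### 2.3 The Bias of a Loss

For a loss on a model $\mathcal M$, define
$$b(\ell,\epsilon)=\sup\big\{\mathrm{TV}(P,P'):\ P,P'\in\mathcal M,\ \ P^*(\ell_{P'}-\ell_P)\le0\text{ for some }P^*\ge(1-\epsilon)P\big\},\tag{2}$$
where $P^*$ ranges over distributions for which the integral exists.

This is the largest error of a population loss minimiser over all submodels that contain the uncontaminated distribution $P$. Indeed, a minimiser over such a submodel scores at least as well as $P$, and any $P'$ in (2) is a minimiser over $\{P,P'\}$. Thus $b$ is the quantity to control if a loss is to serve, as a likelihood does, for whichever prior or parameter constraints a user brings.

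### 2.4 Maximum Mean Discrepancy

For a positive semi-definite kernel $k$ and a signed measure $f$, put $\|f\|_k^2=\iint k\,df\,df$, and let $\mathrm{MMD}_k(P,Q)=\|P-Q\|_k$. The *kernel score* is $\ell_k(x,P)=\|\delta_x-P\|_k^2$. Its expectation under $Q$ differs from $\mathrm{MMD}_k^2(Q,P)$ by a term free of $P$. We write $g_h(x,y)=\exp\{-(x-y)^2/(2h^2)\}$ for the Gaussian kernel with length scale $h$.

## 3 METHODOLOGY

We study two kernels. The first is fixed in advance and has one term for each dyadic scale of $\mathcal M_{K,R}$:
$$k_R=\sum_{j=0}^{J}g_{2^{-j}},\qquad J=\lceil\log_2R\rceil.\tag{3}$$
Sums of Gaussian kernels are a familiar heuristic (Li et al., 2015; Dellaporta et al., 2022). The second kernel uses the scales of the candidate being assessed:
$$k_\theta=\sum_{j=1}^Kg_{\sigma_j}.\tag{4}$$

> **Algorithm 1: MMD posterior bootstrap with kernel (3) or (4).**
> Fix a non-empty parameter set $\Theta$. Let $\mathcal J(\mathbb P,\theta)=\mathrm{MMD}_{k}(\mathbb P,P_\theta)$, with $k=k_R$ or $k=k_\theta$. Independently for each posterior sample:
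> 1. Draw $\mathbb P$ from (1).
> 2. Return a measurably chosen $\theta^*(\mathbb P)\in\Theta$ with $\mathcal J(\mathbb P,\theta^*(\mathbb P))\le\inf_{\theta\in\Theta}\mathcal J(\mathbb P,\theta)+n^{-1/2}$.

With (3), this is the algorithm of Dellaporta et al. (2022). With (4), the term $\iint k_\theta\,d\mathbb P\,d\mathbb P$ depends on $\theta$ and must be kept. The squared objective can still be estimated by simulation, but it involves pairs of observations and is no longer an expected loss. Parameter-dependent kernels also underlie minimum Cramér–von Mises estimation (Parr and Schucany, 1980) and kernel Stein discrepancies (Matsubara et al., 2022). Those methods likewise fall outside our lower bound.

## 4 THEORY

Two assumptions are in force throughout.

**Standing Assumption 1.** Losses are jointly measurable. For each finite $R$ under consideration there is a constant $C$ such that $|\ell(x,P)|\le Ce^{C(|x|+\mu(P))}$ on $\mathbb R\times\mathcal M_{K,R}$, where $\mu(P)$ is the largest absolute mean of a component of $P$.

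This is used only to make certain expectations finite, and its constant does not enter our bounds. It holds for the log-likelihood, the density power loss (Ghosh and Basu, 2016) and the scores of all bounded kernels. The loss need not be continuous, proper or equivariant, and it may be designed with knowledge of $\epsilon$ and $R$.

**Standing Assumption 2.** The observations $x_1,\dots,x_n$ are independent with law $P^*$.

Below, $\epsilon\in(0,1)$ and $R\ge2$. The symbol $C_K$ denotes a constant depending only on $K$.

### 4.1 A Lower Bound for Every Loss

**Theorem 3.** *Let $K\ge2$, let $R<\infty$, and let $\ell$ be any loss on $\mathcal M_{K,R}$ satisfying Standing Assumption 1.*

1. *For a universal constant $c>0$,*
$$b(\ell,\epsilon)\ge c\min\{1,\epsilon\sqrt{\log R}\}.$$
2. *For every $\eta\in(0,1)$ there is a constant $C(\eta)$, depending only on $\eta$, such that $b(\ell,\epsilon)\ge1-\eta$ whenever $\epsilon\sqrt{\log R}\ge C(\eta)$. This is witnessed by $P,P',P^*\in\mathcal M_{2,R}$.*

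*In particular, every loss on $\mathcal M_{K,\infty}$ satisfying Standing Assumption 1 has $b(\ell,\epsilon)=1$ for all $\epsilon\in(0,1)$.*

The idea is as follows. A Gaussian is an average of narrower Gaussians, so a robust loss must give a growing average reward for correctly identifying narrower ones. Contamination lets us move a mixture weight by about $\epsilon$ each time we widen the components. After about $\epsilon^{-2}$ such moves, a random walk transfers all the weight from a wide component to a much narrower one. Summing the resulting inequalities shows that the wide component earns the larger reward, which is a contradiction. The argument needs about $\epsilon^{-2}$ scales, and about $\log R$ are available.

The theorem has a direct consequence for posteriors.

**Corollary 4.** *Let $\ell$ be a loss on $\mathcal M_{2,\infty}$ satisfying Standing Assumption 1, and let $\epsilon,\eta\in(0,1)$. There are $P,P'\in\mathcal M_{2,\infty}$ with $\mathrm{TV}(P,P')\ge1-\eta$, and an $\epsilon$-contamination $P^*$ of $P$, for which one of the following holds on the submodel $\{P,P'\}$.*

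1. *For every learning rate and every prior charging both points, the GBI posterior mass of $P'$ tends to one almost surely. The probability that $P'$ is the unique minimiser of the bootstrap loss $\mathbb P\ell_{\cdot}$ also tends to one.*
2. *The two losses agree $P^*$-almost surely, so the data never discriminate between $P$ and $P'$.*

### 4.2 Optimality of the MMD among Losses

Let
$$r_n=\inf_{\theta\in\Theta}\mathrm{TV}(P^*,P_\theta)+\frac1{\sqrt n}+\frac{\alpha}{\alpha+n}.$$
The first term is at most $\epsilon$ when $P^*$ is an $\epsilon$-contamination of some $P_\theta$ with $\theta\in\Theta$. Expectations below are over both the data and the draw (1).

**Theorem 5.** *On $\mathcal M_{K,R}$ with $R<\infty$, the kernel score of (3) satisfies*
$$b(\ell_{k_R},\epsilon)\le C_K\,\epsilon\sqrt{\log R}.$$
*If all standard deviations in $\Theta$ lie in $[1/R,1]$, then for every $P^*$, Algorithm 1 with kernel (3) satisfies*
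$$\mathbb E\,\mathrm{TV}(P^*,P_{\theta^*(\mathbb P)})\le C_K\sqrt{\log R}\;r_n .$$

Together, Theorems 3 and 5 give, for each $K\ge2$,
$$c\min\{1,\epsilon\sqrt{\log R}\}\ \le\ \inf_\ell b(\ell,\epsilon)\ \le\ C_K\min\{1,\epsilon\sqrt{\log R}\}.$$

### 4.3 Breakdown at the Global Minimiser

Theorem 3 lets the submodel depend on the loss. For kernel scores, the full two-component model already fails.

**Theorem 6.** *There is a universal constant $C$ with the following property. Let $R<\infty$ and $\epsilon\sqrt{\log R}\ge C$. Let $k$ be any measurable kernel such that $k(x,x)$ grows at most exponentially and $\mathrm{MMD}_k$ is not identically zero on $\mathcal M_{2,R}$. Then there are $P\in\mathcal M_{2,R}$ and a Gaussian $N^\circ$ such that $P^*=(1-\epsilon)P+\epsilon N^\circ$ satisfies*
$$\inf_{P'\in\mathcal M_{2,R}}\mathrm{MMD}_k(P^*,P')\ <\ \inf_{P''\in\mathcal M_{2,R}:\ \mathrm{TV}(P,P'')\le1/3}\mathrm{MMD}_k(P^*,P'').$$
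*If $k$ is bounded, the probability that an MMD posterior bootstrap draw over $\mathcal M_{2,R}$ lies within total variation $1/3$ of $P$ tends to zero as $n\to\infty$.*

### 4.4 Removing the Dependence on the Range of Scales

**Theorem 7.** *Use the kernel (4), with any $K\ge1$ and no restriction on the parameters. If $P^*\ge(1-\epsilon)P_\theta$ and $\mathcal J(P^*,\theta')\le\mathcal J(P^*,\theta)$, then $\mathrm{TV}(P_\theta,P_{\theta'})\le C_K\epsilon$. For every $P^*$ and every non-empty $\Theta$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{TV}(P^*,P_{\theta^*(\mathbb P)})\le C_K\,r_n .$$

For fixed $K$ and $\alpha$, the rate under contamination is $\epsilon+n^{-1/2}$. No estimator has a better worst-case order, even for a single Gaussian mean (Chen et al., 2018). The rate itself is also available through Yatracos' method. Theorem 7 shows that the posterior bootstrap attains it on every submodel at once, using a quadratic kernel objective. By Theorem 3, no loss satisfying Standing Assumption 1 has the corresponding population guarantee when $K\ge 2$.

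Finally, the second component in Theorem 3 is necessary.

**Proposition 8.** *On $\mathcal M_{1,\infty}$, the continuous ranked probability score (Gneiting and Raftery, 2007) satisfies $b(\ell,\epsilon)\le C\epsilon$ for a universal $C$.*

## 5 CONCLUSION

For univariate Gaussian mixtures with a fixed number $K\ge2$ of components, the best bias of a loss of at most exponential growth is of order $\min\{1,\epsilon\sqrt{\log R}\}$. A multi-scale MMD attains it. The posterior bootstrap can do better because it accepts objectives that are nonlinear in the data distribution.

Three limitations should be kept in mind. For general losses, our lower bound concerns the pairwise quantity (2); we prove failure of the minimiser over the full model only for kernel scores. The constants $C_K$ come from a compactness argument and are not explicit. We also give no guarantee that the non-convex optimisation in Algorithm 1 can be carried out efficiently.

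---

# Supplementary Material

Appendix A fixes notation and Appendix B contains the proofs.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $\varphi_t$ | Density of $\mathcal N(0,t)$ |
| $\mathrm{ov}(P,Q)$ | Overlap $\int\min(P,Q)=1-\mathrm{TV}(P,Q)$ |
| $D(P,Q)$ | $\sup_{h>0}\mathrm{MMD}_{g_h}(P,Q)$ |
| $c,C$ | Positive constants that may change from line to line |

A *ladder* is a sequence of random Gaussian distributions $N_0,\dots,N_T$ with $N_0=\mathcal N(0,1)$ and
$$\mathbb E[N_{d+1}\mid N_0,\dots,N_d]=N_d$$
as measures. For $\Lambda>1$ and a standard Brownian motion $W$, the *coarse ladder* is $N_d=\mathcal N(W_{1-\Lambda^{-2d}},\Lambda^{-2d})$.

## B PROOFS

We first prove the lower bound for general losses. We then establish two lemmas on Gaussian kernels and deduce both upper bounds. Theorem 6 and Proposition 8 come last.

We repeatedly use the following estimate. If two Gaussians $N,N'$ have standard deviations in ratio at least $\Lambda\ge1$, then
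$$\mathrm{ov}(N,N')\le2\Lambda^{-1/2}.\tag{5}$$
To see this, take the interval extending $\sqrt\Lambda$ standard deviations either side of the narrower Gaussian's mean. The narrower Gaussian gives its complement mass at most $1/\Lambda$, and the wider one gives the interval mass at most $\Lambda^{-1/2}$. We also use that the overlap of two mixtures is at most the sum of the overlaps of their weighted components.

### B.1 From Ladders to Bias

The next lemma is the core of the lower bound. Summing comparison inequalities around a cycle is familiar from the theory of cyclical monotonicity (Rochet, 1987). Testing convex potentials along martingales goes back at least to Pisier (1975).

**Lemma 9.** *Let $m\ge3$ be an integer, $L=6m^2$, $T\ge2L+1$ and $\gamma>0$. Let $N_0,\dots,N_T$ be a ladder with standard deviations in $[1/R,1]$, and let $A$ and $B$ be independent copies of it. For $0\le t\le L$ and $u\in[0,1]$ put*
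$$P_t(u)=(1-u)A_{L+1-t}+uB_{T-t}.$$
*Suppose that almost surely:*

- *(a) $\mathrm{TV}(P_t(u),N_0)\ge\gamma$ for all $t$ and $u$;*
- *(b) $\mathrm{TV}(P_t(u),P_{t+1}(u'))\ge\gamma$ whenever $t<L$ and $|u-u'|\le1/(m-2)$;*
- *(c) $\mathrm{TV}(N_d,N_{d-1})\ge\gamma$ for $2\le d\le T$.*

*Then for every loss there are $P,P',P^*\in\mathcal M_{2,R}$ with*
$$P^*\ge(1-2/m)P,\qquad \mathrm{TV}(P,P')\ge\gamma,\qquad P^*\ell_{P'}\le P^*\ell_P.$$

*Proof.* Define the reward $S(Q,P)=Q(\ell_{N_0}-\ell_P)$. It is linear in $Q$, and $S(Q,N_0)=0$. If the conclusion fails, then for all $P,P',Q\in\mathcal M_{2,R}$,
$$Q\ge(1-2/m)P\ \text{ and }\ \mathrm{TV}(P,P')\ge\gamma\quad\Longrightarrow\quad S(Q,P)>S(Q,P').\tag{6}$$

All expectations below converge absolutely. Indeed, if $a_d$ is the mean of $N_d$, then Jensen's inequality and the ladder property give $\mathbb Ee^{\lambda a_d}\le\int e^{\lambda x}N_0(dx)<\infty$ for every real $\lambda$. Standing Assumption 1 and Hölder's inequality then apply.

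*Step 1: inequalities for one move.* Set $u_0=0$, $u_m=1$, and $u_j=(j-1)/(m-2)$ for $0<j<m$. Comparing weights shows that, for $i,j\in\{0,\dots,m\}$ with $|i-j|\le1$,
$$P_t(i/m)\ge(1-2/m)P_t(u_j),\qquad|u_i-u_j|\le1/(m-2).$$
Define
$$G_t(j)=\mathbb E\,S\big(P_t(j/m),P_t(u_j)\big).$$
By (a) and (6) with $P'=N_0$, we have $G_t(j)>0$. By (b) and (6), for $t<L$ and $|i-j|\le1$,
$$\mathbb E\,S\big(P_t(i/m),P_t(u_j)\big)\ \ge\ \mathbb E\,S\big(P_t(i/m),P_{t+1}(u_i)\big)\ =\ G_{t+1}(i).\tag{7}$$
For the equality, condition on $A$ up to level $L-t$ and on $B$ up to level $T-t-1$. This fixes $P_{t+1}(u_i)$, and the conditional mean of $P_t(i/m)$ is $P_{t+1}(i/m)$.

Averaging (7) over $i=j\pm1$, and separately taking $i=j=m$, gives
$$G_t(j)\ge\tfrac12G_{t+1}(j-1)+\tfrac12G_{t+1}(j+1)\quad(0<j<m),\qquad G_t(m)\ge G_{t+1}(m).\tag{8}$$
Now take $j=0$ and $i=1$. Since $B$ is independent of $A$ and $\mathbb EB_{T-t}=N_0$, the left side of (7) equals
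$$\Big(1-\frac1m\Big)G_t(0)+\frac1m\,\mathbb E\,S(N_0,A_{L+1-t}).$$
The last expectation is negative, by (a) and (6) with $Q=P=N_0$. Hence
$$G_t(0)\ge\rho\,G_{t+1}(1),\qquad\rho=\frac m{m-1}.\tag{9}$$

*Step 2: closing the cycle.* Put $H_d=\mathbb E\,S(N_d,N_d)$. By (c) and (6),
$$H_d\ge\mathbb E\,S(N_d,N_{d-1})=H_{d-1}\qquad(2\le d\le T).$$
As $T-L\ge L+1$, it follows that
$$G_L(m)=H_{T-L}\ge H_{L+1}=G_0(0)>0.\tag{10}$$

*Step 3: the random walk.* Let $Z$ be simple random walk on $\{0,\dots,m\}$, started at $0$, moving from $0$ to $1$ with probability one, and absorbed at $m$. Let $\tau$ be the absorption time and $V$ the number of visits to $0$, including time zero. Iterating (8) and (9), and using $G_L>0$, gives
$$G_0(0)\ge\mathbb E\big[\rho^V\mathbf 1\{\tau\le L\}\big]\,G_L(m).$$
By (10), the expectation on the right is at most one.

On the other hand, $\mathbb E\tau=m^2$, so $\Pr(\tau>L)\le1/6$. The gambler's ruin formula gives $\Pr(V\ge m)=(1-1/m)^{m-1}\ge e^{-1}$. Since $\rho^m\ge2$,
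$$\mathbb E\big[\rho^V\mathbf 1\{\tau\le L\}\big]\ge\Pr(\tau\le L)+\Pr(V\ge m,\ \tau\le L)\ge\frac56+\frac1e-\frac16>1.$$
This is a contradiction. ∎

### B.2 A Ladder with Small Steps

The coarse ladder will prove part 2 of Theorem 3. Part 1 requires steps that move the distribution by at least $c\delta$, while reducing the log-variance by only $O(\delta^2)$. Both bounds must hold almost surely. Gaussian increments of the mean will not do, because they can be arbitrarily small. We use a different decomposition.

**Lemma 10.** *There are $c_0\in(0,\frac12]$ and a probability measure $\varpi$ on $\{|\mu|\ge c_0\}\times[\frac14,\frac12]$ such that*
$$\mathcal N(0,1)=\int\mathcal N(\mu,s)\,\varpi(d\mu,ds).$$

*Proof.* We first represent $\mathcal N(0,\frac12)$ as a *signed* mixture of Gaussians centred away from zero. For this we use a fundamental solution of the heat equation that vanishes after a finite time, as in Jones (1977).

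Let $\chi$ be a cut-off of Gevrey order $3/2$, so that $|\chi^{(q)}|\le C^{q+1}(q!)^{3/2}$ for all $q$, with $\chi=1$ on $(-\infty,\frac18]$ and $\chi=0$ on $[\frac14,\infty)$. Put $y(t)=\chi(t)\varphi_t(0)$ and
$$v(\mu,t)=\sum_{q\ge0}\frac{2^qy^{(q)}(t)}{(2q)!}\,\mu^{2q},\qquad t>0.$$
On compact subsets of $(0,\infty)$, the function $y$ satisfies Gevrey bounds of the same order. The series and its derivatives therefore converge locally uniformly, and $\partial_tv=\frac12\partial_\mu^2v$. For $t<\frac18$ the series is the Taylor series of $\varphi_t(\mu)$. For $t\ge\frac14$ it vanishes.

Let $\psi$ be smooth, equal to one on $[-2,2]$ and supported in $[-3,3]$. The function
$$\zeta=\psi'\,\partial_\mu v+\tfrac12\psi''v$$
is bounded on $\mathbb R\times(0,\frac14]$ and vanishes unless $2\le|\mu|\le3$. For fixed $x$, set
$$I(t)=\int\psi(\mu)v(\mu,t)\varphi_{1/2-t}(x-\mu)\,d\mu.$$
Then $I(0+)=\varphi_{1/2}(x)$ and $I(\frac14)=0$. Integration by parts gives $I'(t)=-\int\zeta(\mu,t)\varphi_{1/2-t}(x-\mu)\,d\mu$. Therefore
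$$\mathcal N(0,\tfrac12)=\int_0^{1/4}\!\!\int\zeta(\mu,t)\,\mathcal N(\mu,\tfrac12-t)\,d\mu\,dt.\tag{11}$$

Now start from $\mathcal N(0,1)=\int\varphi_{1/2}(a)\,\mathcal N(a,\frac12)\,da$ and treat three ranges of $a$.

- For $c_0\le|a|\le1$, keep the component $\mathcal N(a,\frac12)$.
- For $|a|>1$, run a Brownian motion $W$ from $a$. Stop it at the time $\tau$ that is the earlier of its first visit to $\{-1,1\}$ and an independent uniform time on $(0,\frac14)$. Optional stopping gives $\mathcal N(a,\frac12)=\mathbb E\,\mathcal N(W_\tau,\frac12-\tau)$.
- For $|a|<c_0$, use the translate of (11) by $a$.

Parametrise the resulting components as $\mathcal N(\mu,\frac12-t)$, and let $E=\{\frac32\le|\mu|\le\frac72\}\times[0,\frac14]$. The second range contributes a positive measure. Its density on $E$ is four times the solution of the heat equation on $\{|\mu|>1\}$ with absorbing boundary and initial value $\varphi_{1/2}$. This density is continuous and positive on the compact set $E$, so it is bounded below by a positive constant independent of $c_0$.

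The third range contributes a signed density supported on $E$ and bounded by $2c_0\|\zeta\|_\infty$. For small $c_0$, the total mixing measure is therefore nonnegative. It has the required support, and integrating the mixture identity shows that its mass is one. ∎

### B.3 Theorem 3

Since $\mathcal M_{2,R}\subset\mathcal M_{K,R}$, it suffices to treat $K=2$. Note that $b(\ell,\epsilon)$ is nondecreasing in $\epsilon$.

*Proof of part 2.* Take $m=\lceil2/\epsilon\rceil$, so that $3\le m\le3/\epsilon$. Use the coarse ladder with $\Lambda=64/\eta^2$ and $T=2L+2$. Its standard deviations lie in $[1/R,1]$ as soon as $(12m^2+2)\log\Lambda\le\log R$. This holds when $\epsilon\sqrt{\log R}\ge C(\eta)$.

In each comparison in Lemma 9(a)–(c), every component on one side is at a different level from every component on the other. By (5), the overlap is at most $8\Lambda^{-1/2}=\eta$. Lemma 9 applies with $\gamma=1-\eta$. The statement about $\mathcal M_{K,\infty}$ follows by restricting the loss to $\mathcal M_{2,R}$ for large $R$. ∎

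*Proof of part 1.* First, $b(\ell,\epsilon)\ge\epsilon$ for every $R$. To see this, choose unit-variance Gaussians with $\mathrm{TV}(P,P')=\epsilon$. The density $\max(P,P')/(1+\epsilon)$ is an $\epsilon$-contamination of both, and one of the two scores at least as well as the other. It therefore suffices to treat $R$ larger than a universal constant.

*A fact about two Gaussians.* There is a universal $c_1\in(0,1)$ such that, if $N=\mathcal N(a,\sigma^2)$ and $N'$ is a Gaussian with standard deviation in $[\sigma/2,\sigma]$, then
$$\int_{a-\sigma}^{a+\sigma}|N-N'|\ge c_1\|N-N'\|_1,\qquad\|N-N'\|_\infty\le\frac{\|N-N'\|_1}{c_1\sigma}.\tag{12}$$
Indeed, rescale to $N=\mathcal N(0,1)$ and $N'=\mathcal N(\mu,s^2)$. Each of the three norms in (12) is then comparable to $\min\{1,|\mu|+1-s\}$. Near $(\mu,s)=(0,1)$, this follows from linear independence of the two partial derivatives of the density. Elsewhere it follows from continuity and positivity, together with the limit $|\mu|\to\infty$.

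*The ladder.* Set
$$\Lambda=\max\{64,\,8/c_1^2\},\quad m=\big\lceil\max\{2/\epsilon,\sqrt{\log R}\}\big\rceil,\quad T=5L+1,\quad\delta=\frac1m\sqrt{\frac{\log R}{30}}.$$
Then $\delta\le\frac12$, $\delta^2L=\frac15\log R$, and $\delta\ge c\min\{1,\epsilon\sqrt{\log R}\}$. Assume $R\ge\Lambda^{10}$.

Let $N_0,N_1$ be the first two terms of the coarse ladder. Given $N_d=\mathcal N(a,\sigma^2)$ with $d\ge1$, draw an independent $(\mu,s)\sim\varpi$ and put
$$N_{d+1}=\mathcal N\big(a+\delta\sigma\mu,\ \sigma^2(1-\delta^2+\delta^2s)\big).$$
Lemma 10, scaled by $\delta\sigma$ and convolved with $\mathcal N(a,(1-\delta^2)\sigma^2)$, shows that this is a ladder. Each of these steps multiplies the variance by a factor in $[e^{-\delta^2},e^{-\delta^2/2}]$. This has two consequences.

- Every variance is at least $\Lambda^{-2}e^{-5\delta^2L}=\Lambda^{-2}R^{-1}\ge R^{-2}$.
- Levels up to $L+1$ have variance at least $\Lambda^{-2}e^{-\delta^2L}$, and levels from $4L+1$ onward have variance at most $\Lambda^{-2}e^{-2\delta^2L}$. Thus every $A$-component of the mixtures $P_t(u)$ is wider than every $B$-component by a factor of at least $R^{1/10}\ge\Lambda$.

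Comparing the masses of $(-\infty,a]$ also gives
$$\mathrm{TV}(N_d,N_{d+1})\ge\int_0^{c_0\delta}\varphi_1\ge c_0\delta/3\qquad(d\ge1).\tag{13}$$

*The separation conditions.* Put $\gamma=c_0c_1\delta/36$. Condition (c) follows from (13). Condition (a) follows from (5), since the overlap with $N_0$ is at most $4\Lambda^{-1/2}\le\frac12$.

For (b), write $P_t(u)-P_{t+1}(u)=f+g$, where
$$f=(1-u)(A_{L+1-t}-A_{L-t}),\qquad g=u(B_{T-t}-B_{T-t-1}).$$
By (13), $\|f\|_1+\|g\|_1\ge2c_0\delta/3$. Integrate over the interval extending one standard deviation either side of the mean of $B_{T-t-1}$. By (12),
$$\|f+g\|_1\ge c_1\|g\|_1-\frac{2\|f\|_1}{c_1\Lambda}\ge c_1\big(\|g\|_1-\tfrac14\|f\|_1\big).$$
Use this bound when $\|g\|_1>\frac12\|f\|_1$, and use $\|f+g\|_1\ge\|f\|_1-\|g\|_1$ otherwise. In both cases,
$$\mathrm{TV}(P_t(u),P_{t+1}(u))\ge\frac{c_1}{12}\big(\|f\|_1+\|g\|_1\big)\ge2\gamma.$$
Replacing $u$ by $u'$ in the second mixture changes the distance by at most $1/(m-2)\le3/m$. This is at most $\gamma$ once $\log R$ exceeds a universal constant. So (b) holds, and Lemma 9 gives $b(\ell,\epsilon)\ge\gamma$. ∎

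### B.4 Corollary 4

*Proof.* Apply part 2 of Theorem 3 at level $\epsilon/2$. This gives $P,P'$ and a Gaussian mixture $Q\ge(1-\epsilon/2)P$ such that $\Delta=\ell_{P'}-\ell_P$ satisfies $Q\Delta\le0$.

If $\Delta\ge0$ everywhere, then $\Delta=0$ $Q$-almost surely, and the second alternative holds with $P^*=Q$.

Otherwise choose $x$ with $\Delta(x)<0$, and let $P^*=(1-\epsilon/2)Q+(\epsilon/2)\delta_x$. Then $P^*\ge(1-\epsilon)P$ and $P^*\Delta<0$. The GBI posterior odds for $P'$ equal the prior odds times $\exp\{-\beta\sum_i\Delta(x_i)\}$, which tends to infinity almost surely. Moreover $P^*\Delta^2<\infty$, the total prior weight in (1) tends to zero in probability, and $\mathbb E\sum_iw_i^2\le2/(n+1)$. Hence $\mathbb P\Delta\to P^*\Delta<0$ in probability. ∎

### B.5 Gaussian Kernels Control Total Variation

We need an inequality that remains linear when components merge. This is delicate because the heat equation causes cancellations between changes in means and changes in variances (Ho and Nguyen, 2016). We handle these by deriving a differential equation from an ascending chain condition, a device used for instance by Novikov and Yakovenko (1999).

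**Lemma 11.** *For each $s\ge1$ there is $q\ge2$ with the following property. Consider a sequence of nonzero functions*
$$f=\sum_{j=1}^sc_j\,\mathcal N(\mu_j,1+v_j),$$
*with arbitrary real coefficients $c_j$, along which all $\mu_j,v_j\to0$. Put*
$$F(z)=\sum_jc_je^{\mu_jz+v_jz^2/2},\qquad M=\max_{0\le i<q}|F^{(i)}(0)|.$$
*Then $M>0$, and along a subsequence $f/M$ converges in $L^1$ to a nonzero polynomial times $\varphi_1$. If all $c_j\ge0$, then eventually $M=\int f$.*

*Proof.* Define polynomials by $h_0=1$ and $h_{i+1}(y,v)=yh_i+v\,\partial_yh_i$. With $y_j=\mu_j+v_jz$,
$$F^{(i)}(z)=\sum_jc_j\,h_i(y_j,v_j)\,e^{\mu_jz+v_jz^2/2}.$$
Give each $y_j$ degree one and each $v_j$ degree two, so that $h_i$ is homogeneous of degree $i$. The last assertion follows, since $F(0)=\int f$ and $h_i(0,0)=0$ for $i\ge1$.

Consider the vectors $\mathbf h_i=(h_i(y_j,v_j))_{j\le s}$ in the Noetherian module $\mathbb R[y_1,\dots,y_s,v_1,\dots,v_s]^s$. The submodules generated by $\mathbf h_0,\dots,\mathbf h_i$ stabilise. Thus, for some $q\ge2$ depending only on $s$, we have $\mathbf h_q=\sum_{i<q}a_i\mathbf h_i$ with polynomial coefficients $a_i$. Taking homogeneous parts, we may assume that $a_i$ is homogeneous of degree $q-i$. Consequently
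$$F^{(q)}(z)=\sum_{i<q}a_i(\mu+vz,v)\,F^{(i)}(z).\tag{14}$$
If $M=0$, uniqueness for (14) gives $F\equiv0$, and hence $f=0$. So $M>0$.

Suppose that all $|\mu_j|,|v_j|\le\varrho\le1$. Fix $z\in\mathbb C$ and put $\lambda=1+\varrho|z|$. On the segment from $0$ to $z$ we have $|a_i|\le C\lambda^{q-i}$, where $C$ depends only on $s$. Grönwall's inequality for the vector $(F^{(i)}/\lambda^i)_{i<q}$ yields
$$|F^{(i)}(z)|\le M\lambda^ie^{C\lambda|z|},\qquad i<q.\tag{15}$$
By Montel's theorem, $F/M$ converges locally uniformly along a subsequence. The coefficients in (14) tend to zero, so the limit is a polynomial. It is nonzero by the definition of $M$.

The Fourier transform of $f$ is $\hat f(\xi)=e^{-\xi^2/2}F(\mathrm i\xi)$. Once $C\varrho\le\frac14$, (15) provides a common square-integrable bound for $\hat f/M$ and its derivative. Both therefore converge in $L^2$. The inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$, applied to differences, completes the proof. ∎

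**Lemma 12.** *Let $P,P'\in\mathcal M_{K,\infty}$, let $\sigma'_1,\dots,\sigma'_K$ be the standard deviations in a representation of $P'$, and choose any $l_j\in[\sigma'_j/2,\sigma'_j]$. Then*
$$\mathrm{TV}(P,P')\le C_K\max_{j\le K}\mathrm{MMD}_{g_{l_j}}(P,P').$$

*Proof.* If not, there is a sequence of pairs $P\ne P'$ and of length scales for which $f=(P-P')/\|P-P'\|_1$ satisfies $\max_j\|f\|_{g_{l_j}}\to0$. We pass to subsequences freely.

*Grouping the components.* For each ordered pair $(a,b)$ among the $2K$ components, we may assume that
$$\Big(\frac{\mu_b-\mu_a}{\sigma_a},\ \frac{\sigma_b}{\sigma_a}\Big)\tag{16}$$
converges in $[-\infty,\infty]\times[0,\infty]$. Call $a$ and $b$ equivalent if the limit is $(0,1)$. This is an equivalence relation. Write $f=\sum_\Gamma f_\Gamma$, summing over classes, and discard classes with $f_\Gamma=0$ along the subsequence.

Standardise each remaining class by the mean and standard deviation of one of its members. Lemma 11 supplies $M_\Gamma>0$ such that $f_\Gamma/M_\Gamma$ converges in $L^1$, in these coordinates, to a nonzero polynomial times $\varphi_1$.

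*Choosing a dominant class.* Call a class *tested* if it contains a component of $P'$. An untested class has nonnegative coefficients, so eventually $M_\Gamma=\int f_\Gamma$. Every class satisfies $|\int f_\Gamma|\le M_\Gamma$. Since $\int f=0$,
$$\sum_{\Gamma\text{ untested}}M_\Gamma\le\sum_{\Gamma\text{ tested}}M_\Gamma.$$
Let $\Gamma_0$ be a tested class with the largest $M_\Gamma$, and write $M=M_{\Gamma_0}$. All ratios $M_\Gamma/M$ are at most $K$, and we may assume that they converge. Also $M$ is bounded away from zero, because $\|f\|_1=1$.

*Passing to the limit.* Use coordinates standardised by a component $j$ of $P'$ in $\Gamma_0$. In these coordinates the measures $f_\Gamma/M$ have bounded total variation. They converge against every continuous function vanishing at infinity, and the limit depends on (16):

- If the location has a finite limit and the scale has a limit in $(0,\infty)$, the limit is a polynomial times a Gaussian density. Different classes give different Gaussians.
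- If the location has a finite limit and the scale tends to zero, the limit is a multiple of a point mass.
- In all other cases the limit is zero.

The polynomial belonging to $\Gamma_0$ is nonzero. Nonzero polynomial multiples of distinct Gaussian densities are linearly independent, as their behaviour at $+\infty$ shows. Thus the limit $f_\infty$ of $f/M$ has a nonzero absolutely continuous part.

We may assume that $l_j/\sigma'_j\to l\in[\frac12,1]$. For every $x$, the Cauchy–Schwarz inequality gives $|\int g_{l_j}(x,\cdot)\,df|\le\|f\|_{g_{l_j}}\to0$. Dividing by $M$ and passing to the limit gives $\int g_l(x,\cdot)\,df_\infty=0$ for every $x$. Taking Fourier transforms shows that $f_\infty=0$, a contradiction. ∎

### B.6 Theorems 5 and 7

We first bound the sampling error uniformly over length scales. For equally weighted empirical measures, such a bound is due to Sriperumbudur et al. (2009).

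**Lemma 13.** *For a universal $C$ and every distribution $P$,*
$$\mathbb E\,D(\mathbb P,P)\le C\Big(\mathrm{TV}(P^*,P)+\frac1{\sqrt n}+\frac\alpha{\alpha+n}\Big).$$

*Proof.* Since $0\le g_h\le1$, the Jordan decomposition gives $D\le\sqrt2\,\mathrm{TV}$. Put $\omega_i=w_i/\sum_{i'}w_{i'}$ and $P^\omega=\sum_i\omega_i\delta_{x_i}$. Then $\omega\sim\mathrm{Dir}(1,\dots,1)$ and
$$\mathbb E\,\mathrm{TV}(\mathbb P,P^\omega)\le\mathbb E\sum_i\tilde w_i=\frac{\alpha}{\alpha+n}.$$
It remains to bound $\mathbb E\,D(P^\omega,P^*)$.

Let $e_i$ be independent random signs. Symmetrisation conditional on $\omega$ gives
$$\mathbb E\,D(P^\omega,P^*)\le2\Big(\mathbb E\sum_i\omega_i^2+2\,\mathbb E\sup_h\Big|\sum_{i<j}e_ie_j\omega_i\omega_j\,g_h(x_i,x_j)\Big|\Big)^{1/2}.$$
Condition on the data and on $\omega$, and order the pairs by increasing $|x_i-x_j|$. For every $h$, the numbers $g_h(x_i,x_j)\in[0,1]$ are nonincreasing in this order. By summation by parts, the supremum is at most the largest absolute partial sum of the terms $e_ie_j\omega_i\omega_j$.

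We use two standard facts.

- Bonami's inequality gives $\mathbb EY^4\le81(\mathbb EY^2)^2$ for every polynomial $Y$ of degree two in independent signs (O'Donnell, 2014, Chapter 9).
- Suppose every consecutive block of random variables $Y_1,\dots,Y_r$ satisfies $\mathbb E|\sum_{\rm block}Y_a|^4\le(\sum_{\rm block}s_a)^2$, where $s_a\ge0$. Then $\mathbb E\max_t|\sum_{a\le t}Y_a|^4\le C(\sum_as_a)^2$ for a universal $C$ (Móricz, 1976).

The products $e_ie_j$ are orthonormal, so the second fact applies with $s_{ij}=9\omega_i^2\omega_j^2$. The conditional expectation of the supremum is therefore at most $C\sum_i\omega_i^2$. Finally, $\mathbb E\sum_i\omega_i^2=2/(n+1)$. ∎

*Proof of Theorems 5 and 7.* Let $\kappa$ be the number of Gaussian kernels in the sum, so that $\kappa=J+1\le C\log R$ for (3) and $\kappa=K$ for (4). The corresponding MMD is at most $\sqrt\kappa\,D$, and at least the MMD of each summand.

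In both cases, the kernel used at $\theta'$ contains a length scale in $[\sigma'_j/2,\sigma'_j]$ for every $j$. Lemma 12 and the triangle inequality therefore give, for every distribution $Q$,
$$\mathrm{TV}(P_\theta,P_{\theta'})\le C_K\,\mathcal J(P_\theta,\theta')\le C_K\big(\sqrt\kappa\,D(Q,P_\theta)+\mathcal J(Q,\theta')\big).$$
If $\mathcal J(Q,\theta')\le\mathcal J(Q,\theta)+\xi$, it follows that
$$\mathrm{TV}(P_\theta,P_{\theta'})\le C_K\big(2\sqrt\kappa\,D(Q,P_\theta)+\xi\big).\tag{17}$$

For the population statements, take $Q=P^*$ and $\xi=0$, and use $D(P^*,P_\theta)\le\sqrt2\,\epsilon$.

For the posterior statements, fix $\theta\in\Theta$ and take $Q=\mathbb P$, $\theta'=\theta^*(\mathbb P)$ and $\xi=n^{-1/2}$. Take expectations in (17) and apply Lemma 13. Adding $\mathrm{TV}(P^*,P_\theta)$ and taking the infimum over $\theta$ completes the proof. ∎

### B.7 Theorem 6

*Proof.* We find a region in which the kernel barely distinguishes Gaussians, and place both true components there. The fit then prefers to spend one component on the contaminant.

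*Step 1: a mixture that needs both components.* Let
$$P^0=\tfrac12\mathcal N(-\tfrac12,s^2)+\tfrac12\mathcal N(\tfrac12,s^2),\qquad\mathcal K=\{\mathcal N(\mu,\sigma^2):|\mu|\le1,\ 2/\Lambda\le\sigma\le\tfrac12\}.$$
We claim that, for suitable universal $s$ and $\Lambda$, every two-component mixture within total variation $1/3$ of $P^0$ has both components in $\mathcal K$.

A Gaussian density is at most one at distance $\frac14$ or more from its mean. It is at most one everywhere if $\sigma\ge\frac12$. Hence, as $s\to0$, every Gaussian has overlap at most $\frac12+o(1)$ with $P^0$, and every Gaussian with $|\mu|>1$ or $\sigma>\frac12$ has overlap $o(1)$. Both estimates are uniform. For fixed $s$, (5) makes the overlap uniformly small for $\sigma<2/\Lambda$ when $\Lambda$ is large.

Choose $s$ small and then $\Lambda$ large. A mixture with a component outside $\mathcal K$ then has overlap less than $2/3$ with $P^0$. This proves the claim.

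*Step 2: a region of small diameter.* Let $\Delta>0$ be the $\mathrm{MMD}_k$-diameter of $\mathcal M_{1,R}$, and suppose first that $\Delta<\infty$. Take the coarse ladder with $T=\lfloor\log R/\log\Lambda\rfloor$. Martingale increments are orthogonal for $\|\cdot\|_k$, so
$$\sum_{d<T}\mathbb E\|N_{d+1}-N_d\|_k^2=\mathbb E\|N_T-N_0\|_k^2\le\Delta^2.$$
There are therefore $d<T$ and a value $N$ of $N_d$ such that
$$\mathbb E\big[\|N_{d+1}-N\|_k^2\mid N_d=N\big]\le\Delta^2/T.$$

Use coordinates in which $N=\mathcal N(0,1)$. Then $N_{d+1}=\mathcal N(y,\Lambda^{-2})$, where $y$ has density $\varphi_{1-\Lambda^{-2}}$. Each member of $\mathcal K$ is a mixture of the same Gaussians, with mixing density $\varphi_{\sigma^2-\Lambda^{-2}}(y-\mu)$. The ratio of this density to $\varphi_{1-\Lambda^{-2}}(y)$ is bounded uniformly in $y$ and over $\mathcal K$. By convexity,
$$\Delta_0:=\sup_{N'\in\mathcal K}\|N'-N\|_k\le C\Delta/\sqrt T.$$
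Choose $N^\circ\in\mathcal M_{1,R}$ with $\|N^\circ-N\|_k\ge\Delta/3$. If $\epsilon\sqrt{\log R}$ exceeds a universal constant, then
$$\epsilon\|N^\circ-N\|_k>3\Delta_0.\tag{18}$$
If instead $\Delta=\infty$, take $N=N_0$. The growth condition on $k$ gives $\Delta_0<\infty$, so we can again choose $N^\circ$ satisfying (18).

*Step 3: the comparison.* Let $P$ be the mixture that equals $P^0$ in the coordinates of Step 2. It belongs to $\mathcal M_{2,R}$, because its components are wider than $N_{d+1}$ and narrower than $N$. Put
$$P^*=(1-\epsilon)P+\epsilon N^\circ,\qquad P'=(1-\epsilon)N+\epsilon N^\circ\in\mathcal M_{2,R}.$$
Then $\|P^*-P'\|_k\le\Delta_0$. If $P''\in\mathcal M_{2,R}$ and $\mathrm{TV}(P,P'')\le1/3$, Step 1 gives $\|P''-N\|_k\le\Delta_0$. Hence
$$\|P^*-P''\|_k\ge\|P'-N\|_k-2\Delta_0=\epsilon\|N^\circ-N\|_k-2\Delta_0.$$
By (18), the right side exceeds $\Delta_0$, and it does not depend on $P''$. This proves the strict inequality.

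For bounded $k$, in the notation of Lemma 13,
$$\mathbb E\|P^\omega-P^*\|_k^2\le\frac{2\sup_xk(x,x)}{n+1},\qquad \mathbb E\,\mathrm{TV}(\mathbb P,P^\omega)\to0.$$
Thus $\|\mathbb P-P^*\|_k\to0$ in probability. The bootstrap objective converges uniformly to the population objective, and the last assertion follows. ∎

### B.8 Proposition 8

*Proof.* The score is $\ell(x,P)=\int(F_P(t)-\mathbf 1\{x\le t\})^2\,dt$, where $F_P$ is the distribution function of $P$. For $\Delta=\ell_{P'}-\ell_P$ we have
$$P\Delta=\int(F_P-F_{P'})^2,\qquad\Delta'=2(F_{P'}-F_P).$$
So the oscillation of $\Delta$ is at most $2\int|F_P-F_{P'}|$. If $P^*\ge(1-\epsilon)P$ and $P^*\Delta\le0$, it follows that
$$\int(F_P-F_{P'})^2\le2\epsilon\int|F_P-F_{P'}|.\tag{19}$$

This inequality is symmetric in $P,P'$ and invariant under affine changes of variable. We may therefore take the two Gaussians to be $\mathcal N(0,1)$ and $\mathcal N(\mu,\sigma^2)$ with $\sigma\le1$. Put $a=|\mu|+1-\sigma$.

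The integral on the right of (19) is the Wasserstein-1 distance, which is at most $a$. The left side is at least $ca\min\{1,a\}$. For small $a$, this follows from linear independence of $\varphi_1(t)$ and $t\varphi_1(t)$ in $L^2$. For large $a$, the two distribution functions differ by at least $\frac12$ on an interval of length $|\mu|/2$. The intermediate range follows by compactness, including the limit $\sigma=0$.

Thus $\min\{1,a\}\le C\epsilon$. Since $\mathrm{TV}(P,P')\le C\min\{1,a\}$, the result follows. ∎
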